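\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{A short proof of nonnegative approximate controllability for linear degenerate parabolic problems with bilinear control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the degenerate Cauchy--Neumann problem
\[
\begin{cases}
v_t-(a(x)v_x)_x=\alpha(x)v & \text{in } (0,T)\times(-1,1),\\
a(x)v_x(t,x)|_{x=\pm1}=0 & t\in(0,T),\\
v(0,x)=v_0(x) & x\in(-1,1),
\end{cases}
\]
where $\alpha\in L^\infty(-1,1)$ is a static control and $a\in C^1([-1,1])$ is positive in $(-1,1)$ and zero at $\pm1$. Under an integrability condition on $a$, Cannarsa and Floridia proved that a suitable choice of $\alpha$ and $T$ takes any nonzero $v_0\ge0$ arbitrarily close in $L^2$ to any target $v_d\ge0$. We derive their theorem from one integration by parts and the symmetry of the semigroup. The proof uses no compactness and no spectral decomposition, and the integrability condition is not needed. The same argument shows that, if $v_0$ has nonzero positive part, a target $v_d\ge0$ can be approached in this way if and only if $\int_{-1}^1v_0v_d\,dx\ge0$.
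\end{abstract}

\section{Introduction}

\subsection*{Motivation}

The climate models of Budyko \cite{Bu} and Sellers \cite{Se} describe the temperature of the Earth's surface through a balance between absorbed sunlight, emitted radiation and heat transport. When the temperature depends only on time and on the sine $x$ of the latitude, diffusion on the sphere takes the form $((1-x^2)v_x)_x$, with a coefficient that vanishes at the poles. To change the rate at which the surface gains or loses heat is to act on a coefficient of the equation. This leads to bilinear control problems for degenerate operators.

\subsection*{Problem formulation}

All functions are real valued. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the scalar product of $L^2(-1,1)$, and $u^\pm=\max(\pm u,0)$. The system under study is
\begin{equation}\label{P}
\begin{cases}
v_t-(a(x)v_x)_x=\alpha(x)v & \text{in } (0,T)\times(-1,1),\\
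a(x)v_x(t,x)|_{x=\pm1}=0 & t\in(0,T),\\
v(0,x)=v_0(x) & x\in(-1,1).
\end{cases}
\end{equation}
The following assumptions are in force throughout:
\begin{enumerate}
\item $v_0\in L^2(-1,1)$;
\item the control is \emph{static}, that is, $\alpha=\alpha(x)\in L^\infty(-1,1)$;
\item $a\in C^1([-1,1])$, $a>0$ in $(-1,1)$ and $a(\pm1)=0$.
\end{enumerate}

\begin{remark}
Cannarsa and Floridia \cite{CF} assume in addition that
\begin{equation}\label{xi}
\xi\in L^1(-1,1),\qquad\text{where}\quad \xi(x)=\int_0^x\frac{ds}{a(s)}.
\end{equation}
This holds for $a(x)=1-x^2$, but fails for $a(x)=(1-x^2)^m$ with $m\ge2$. We use \eqref{xi} only in the closing remark, to obtain a rate of convergence.
\end{remark}

\begin{definition}
A state $v_d\in L^2(-1,1)$ is \emph{approximately reachable} from $v_0$ if, for each $\varepsilon>0$, one can find a time $T>0$ and a static control $\alpha$ for which the solution of \eqref{P} satisfies $\|v(T)-v_d\|\le\varepsilon$.
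\end{definition}

\subsection*{Main results}

The first statement is the nonnegative controllability theorem of \cite{CF}, with hypothesis \eqref{xi} removed.

\begin{theorem}\label{T1}
Let $v_0,v_d\in L^2(-1,1)$ be nonnegative, with $v_0\not\equiv0$. Then $v_d$ is approximately reachable from $v_0$, by static controls whose corresponding solutions are nonnegative for all $t\ge0$.
\end{theorem}

The proof also applies to initial states that change sign, and it gives an exact criterion.

\begin{theorem}\label{T2}
Let $v_0,v_d\in L^2(-1,1)$, with $v_0^+\not\equiv0$ and $v_d\ge0$. Then $v_d$ is approximately reachable from $v_0$ by static controls if and only if $\langle v_0,v_d\rangle\ge0$.
\end{theorem}

\begin{remark}
The second theorem of \cite{CF} states that $v_d\ge0$ is approximately reachable when $\langle v_0,v_d\rangle>0$. This inequality forces $v_0^+\not\equiv0$, so that result is contained in Theorem \ref{T2}.
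\end{remark}

\subsection*{Mathematical motivation}

The control we use goes back to Khapalov's work on uniformly parabolic equations \cite{K}, and it is also the one in \cite{CF}. A positive approximation $w$ of the target is made into a steady state, and a constant is added to the control to adjust the amplitude. What has to be proved is that solutions converge to multiples of $w$.

In \cite{CF} this is done spectrally. Condition \eqref{xi} and estimates on translations give a compact embedding, and hence a basis of eigenfunctions. The variational principle identifies $w$ with the first of them, and the other terms of the Fourier series are bounded through the second eigenvalue. Nonnegativity requires a separate argument based on Gronwall's lemma. We know of no other proof of the two theorems of \cite{CF}. The same approach is used for Robin conditions in \cite{CF2}, for semilinear equations in \cite{F1}, and for singular potentials in \cite{V}.

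A different method works in small time, with controls modelled on $T^{-1}\ln(v_d/v_0)$. It leads to different statements. Floridia \cite{F2} uses two successive static controls. Ouzahra's result with a single static control \cite[Theorem II.1]{O}, for the Dirichlet Laplacian, requires the two states to have the same sign and the same zero set.

In this note the spectral argument and the separate proof of nonnegativity are both replaced by Lemma \ref{L}. One identity shows that $\|v^+(t)\|$ and $\|v^-(t)\|$ do not increase. This gives nonnegativity, and it also gives convergence, because an orbit of a symmetric semigroup converges as soon as its norm does. The same identity then determines the limit.

The ingredients are classical. Identity \eqref{key} is the ground state transformation (see \cite[Chapter 4]{D}); its diagonal case appears in \cite{CF} as an inequality that bounds the first eigenvalue. Testing with a positive part is Stampacchia's truncation method \cite{KS}, and the monotonicity of convex functionals of $v/w$ is the relative entropy principle \cite{MMP}. The Cauchy argument \eqref{cauchy} is the continuous-time form of the one in von Neumann's theorem on alternating projections \cite{vN}. Our contribution is to observe that these facts suffice, that \eqref{xi} can therefore be dropped, and that symmetry yields the converse in Theorem \ref{T2}.

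\section{Preliminaries}

\subsection*{Positive and negative part}

If $u\in H^1_{\rm loc}(-1,1)$, then $u^+\in H^1_{\rm loc}(-1,1)$ and
\begin{equation}\label{plus}
(u^+)_x=u_x\mathbf 1_{\{u>0\}}\quad\text{a.e.}
\end{equation}
(see \cite[Chapter II, Appendix A]{KS}). Also, if $t\mapsto v(t)$ is a $C^1$ curve in $L^2(-1,1)$, then
\begin{equation}\label{chain}
\frac{d}{dt}\|v^+\|^2=2\langle v_t,v^+\rangle,
\end{equation}
because $|(r^+)^2-(s^+)^2-2s^+(r-s)|\le(r-s)^2$ for all real $r,s$.

\subsection*{Well-posedness in weighted Sobolev spaces}

We work in the spaces of \cite{CF}:
\begin{align*}
H^1_a&=\{u\in L^2(-1,1)\cap H^1_{\rm loc}(-1,1):\ \sqrt a\,u_x\in L^2(-1,1)\},\\
H^2_a&=\{u\in H^1_a:\ au_x\in H^1(-1,1)\}.
\end{align*}
The first is a Hilbert space with squared norm $\|u\|^2+\|\sqrt a\,u_x\|^2$. On the domain $H^2_a$ set $A_0u=(au_x)_x$ and $A=A_0+\alpha I$.

The next proposition is the standard well-posedness theory of \eqref{P}, for which \cite{CF} refers to \cite{CMP}. We include a proof only to make clear that it does not depend on \eqref{xi}.

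\begin{proposition}\label{WP}
For $z\in H^2_a$ and $\phi\in H^1_a$ we have $(az_x)(\pm1)=0$ and
\begin{equation}\label{green}
\langle A_0z,\phi\rangle=-\int_{-1}^1az_x\phi_x\,dx.
\end{equation}
The operator $A$ generates a strongly continuous semigroup of bounded symmetric operators $e^{tA}$ on $L^2(-1,1)$. For $t>0$, the curve $v(t)=e^{tA}v_0$ is $C^1$ in $L^2(-1,1)$, lies in $H^2_a$, and satisfies $v_t=Av$.
\end{proposition}

\begin{proof}
The function $F=az_x$ is continuous on $[-1,1]$, and $F^2/a$ is integrable. Since $a(x)\le C(1-|x|)$, this forces $F(\pm1)=0$. Hence $F(x)^2\le(1-|x|)\|F_x\|^2$. Now $(F\phi)_x=F_x\phi+az_x\phi_x$ is integrable, so $F\phi$ has limits at $\pm1$. These limits vanish, because $(F\phi)^2/(1-|x|)\le\|F_x\|^2\phi^2$ is integrable. This proves \eqref{green}.

Thus $A_0$ is symmetric and nonpositive. Given $f\in L^2(-1,1)$, the Riesz representative $z\in H^1_a$ of $\phi\mapsto\langle f,\phi\rangle$ solves $z-(az_x)_x=f$, so $z\in H^2_a$ and $I-A_0$ is onto. Therefore $A_0$ is self-adjoint \cite[Proposition 7.6]{Br}, and $A-\|\alpha\|_\infty I$ is self-adjoint and nonpositive. By the Hille--Yosida theorem \cite[Theorem 7.7]{Br}, such an operator generates a strongly continuous semigroup whose orbits, for $t>0$, are $C^1$, lie in its domain and solve the equation. Multiplying by $e^{t\|\alpha\|_\infty}$ gives $e^{tA}$. It is symmetric because $s\mapsto\langle e^{sA}f,e^{(t-s)A}g\rangle$ has zero derivative on $(0,t)$.
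\end{proof}

As in \cite{CF}, the solution of \eqref{P} is $e^{tA}v_0$, which is the unique weak solution in the sense of \cite{Ba}.

\section{An auxiliary lemma and the proofs of main results}

We call a \emph{profile} any function $w=\eta+\varphi$, where $\eta>0$ is a constant and $0\le\varphi\in C_c^\infty(-1,1)$. Every nonnegative element of $L^2(-1,1)$ is an $L^2$ limit of profiles: cut it off near $\pm1$, mollify, and add a small constant.

\begin{lemma}\label{L}
Let $w$ be a profile, and set
\[
\alpha_*=-\frac{(aw_x)_x}{w}\in L^\infty(-1,1),\qquad A=A_0+\alpha_*I .
\]
Let $v_0\in L^2(-1,1)$ and $v(t)=e^{tA}v_0$. Then $\|v^+(t)\|$ and $\|v^-(t)\|$ are nonincreasing on $[0,\infty)$, and
\[
v(t)\longrightarrow\frac{\langle v_0,w\rangle}{\|w\|^2}\,w\qquad\text{in }L^2(-1,1),\text{ as }t\to\infty.
\]
\end{lemma}

\begin{proof}
\underline{STEP 1.} Multiplication by $w$ or by $1/w$ preserves $H^1_a$. Let $z\in H^2_a$ and $\psi\in H^1_a$. We apply \eqref{green} to the term with $A_0$ and integrate by parts in the term with $\alpha_*$. There are no boundary terms, since $aw_x$ has compact support. We get
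\begin{equation}\label{key}
\begin{split}
\langle Az,w\psi\rangle
&=-\int_{-1}^1az_x(w\psi)_x\,dx+\int_{-1}^1aw_x(z\psi)_x\,dx\\
&=-\int_{-1}^1aw^2\Big(\frac zw\Big)_x\psi_x\,dx .
\end{split}
\end{equation}

\noindent\underline{STEP 2.} For $t>0$ take $z=v(t)$ and $\psi=(v(t)/w)^+$, so that $w\psi=v^+(t)$. By \eqref{plus} and \eqref{chain},
\[
\frac12\frac{d}{dt}\|v^+\|^2=\langle Av,w\psi\rangle=-\int_{-1}^1aw^2\psi_x^2\,dx\le0 .
\]
The same holds for $-v$. Since $v$ is continuous at $t=0$, the first assertion follows.

\smallskip
\noindent\underline{STEP 3.} By STEP 2, $N(t)=\|v(t)\|^2=\|v^+(t)\|^2+\|v^-(t)\|^2$ has a finite limit as $t\to\infty$. The symmetry of the semigroup gives $\langle v(t),v(s)\rangle=N(\frac{t+s}2)$, whence
\begin{equation}\label{cauchy}
\|v(t)-v(s)\|^2=N(t)+N(s)-2N\Big(\frac{t+s}2\Big)\longrightarrow0\qquad\text{as }t,s\to\infty .
\end{equation}
So $v(t)$ converges in $L^2(-1,1)$ to some $z$. For every $\tau>0$ we have $e^{\tau A}z=\lim_{t\to\infty}v(t+\tau)=z$, hence $z\in H^2_a$ and $Az=0$. Taking $\psi=z/w$ in \eqref{key} gives $(z/w)_x=0$ a.e., that is, $z=cw$ for a constant $c$. Finally, \eqref{key} applied to $v(t)$ with $\psi=1$ shows that $\langle v(t),w\rangle$ is constant in time. Therefore $c\|w\|^2=\langle v_0,w\rangle$.
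\end{proof}

Both theorems now follow by adjusting the amplitude.

\begin{proof}[Proof of Theorem \ref{T1}]
The first two steps use only that $v_d\ge0$, $v_0^+\not\equiv0$ and $\langle v_0,v_d\rangle\ge0$. Fix $\varepsilon>0$.

\smallskip
\noindent\underline{STEP 1.} For $\delta>0$, the function $v_d+\delta v_0^+$ is nonnegative, and its scalar product with $v_0$ is at least $\delta\|v_0^+\|^2>0$. Taking $\delta$ small and then approximating this function, we find a profile $w$ with
\[
\|w-v_d\|\le\frac\varepsilon2,\qquad c:=\frac{\langle v_0,w\rangle}{\|w\|^2}>0 .
\]

\noindent\underline{STEP 2.} Let $\alpha_*$ and $A$ be as in Lemma \ref{L}. By that lemma there is $T>0$ such that $\|c^{-1}e^{TA}v_0-w\|\le\varepsilon/2$. For the static control
\[
\alpha(x)=\alpha_*(x)-\frac{\ln c}{T},
\]
the solution of \eqref{P} is $c^{-t/T}e^{tA}v_0$. At time $T$ it lies within $\varepsilon/2$ of $w$, and so within $\varepsilon$ of $v_d$.

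\smallskip
\noindent\underline{STEP 3.} If $v_0\ge0$, Lemma \ref{L} gives $\|(e^{tA}v_0)^-\|\le\|v_0^-\|=0$. The solution is therefore nonnegative for all $t\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Sufficiency was shown in the first two steps of the preceding proof. Conversely, for any static control $\alpha$ and any $T>0$, symmetry gives
\[
\langle v_0,v(T)\rangle=\|v(T/2)\|^2\ge0 .
\]
This inequality passes to every $L^2$ limit of such states $v(T)$.
\end{proof}

\begin{remark}
Under \eqref{xi}, the proof in \cite{CF} shows that the convergence in Lemma \ref{L} is exponential. This too follows from \eqref{key}, with an explicit rate. In the notation of the lemma and its proof, $y=v-cw$ solves $y_t=Ay$ and is orthogonal to $w$. Fix $t>0$ and put $u=y(t)/w$. As in \cite{CF}, the Cauchy--Schwarz inequality gives $|u(x)-u(0)|^2\le|\xi(x)|\,\|\sqrt a\,u_x\|^2$. With $K=(\max w/\min w)^2\|\xi\|_{L^1}$ we obtain
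\[
\|y\|^2\le\|y-u(0)w\|^2\le K\int_{-1}^1aw^2u_x^2\,dx=-\frac K2\frac d{dt}\|y\|^2 .
\]
Hence $\|v(t)-cw\|\le e^{-t/K}\|v_0\|$.
\end{remark}

\end{document}
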